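# The Freshness Standoff: How Long Should a Base Station Transmit into a Jammed Channel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station (BS) updates one of $N\ge2$ users in each of $T$ slots. An adversary may block one user per slot, in at most $B=\alpha T$ slots. Both players know $B$, observe all past actions, and may use arbitrary randomized history-dependent strategies. We ask when the BS should give up on a user that it sees being jammed. For fixed $N$ and $0<\alpha<1$, we show that the equilibrium average age is
$$\frac{\alpha^2T}{2N}+\frac{N+1}{2}+\frac{\alpha}{2N}+\frac{\kappa_N\alpha^{2/3}}{N}\,T^{-1/3}+O(T^{-2/3}).$$
The fourth term is the price of not sensing the current slot. Its constant is determined by $N-1$ nested Riccati equations, and $\kappa_2=3^{1/3}\Gamma(2/3)/\Gamma(1/3)$. We then show that when the oldest user is blocked consecutively, every equilibrium policy keeps transmitting to that user for order $B^{1/3}$ slots, during which nobody is updated. The rescaled length of this standoff has the same limit law in all equilibria. For two users its tail is $\mathrm{Ai}(x)/\mathrm{Ai}(0)$, where $\mathrm{Ai}$ is the Airy function. Finally, these results persist if the adversary can block several users at once. In contrast, if the BS can serve $k$ users at once, $2\le k<N$, the term of order $T^{-1/3}$ is replaced by one of order $(\log T)/T$.

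**Index Terms.** Age of information, jamming, stochastic games, retransmission, Airy function.

## I. Introduction

Monitoring and control applications need recent information at their receivers. The usual measure of this is the *age of information*, the time since the newest delivered update was generated [1], [2]. In a symmetric downlink, a base station (BS) minimizes the age by serving the oldest user and retransmitting until it succeeds [3]. A jammer can exploit this rule: by blocking one user, it keeps the BS from serving anyone.

Banerjee and Ulukus [4] introduced a game in which an adversary blocks at most $\alpha T$ of $T$ slots. They proved the lower bound $\alpha^2T/(2N)$ on the age of $N$ users. For stationary randomized schedulers and fixed blocking patterns, they showed that the best attack blocks one user consecutively, that no Nash equilibrium exists, and that uniform scheduling gives a Stackelberg equilibrium. Their BS is allowed to observe past attacks, but a stationary scheduler makes no use of these observations. Reference [5] treats oldest-first scheduling over several channels. Its adversary has a power constraint in each slot, and so cannot save energy for later. Reference [6] studies a single link in continuous time. References [7], [8] consider adversaries without a budget, and [8] measures the benefit of knowing the current channel state through competitive ratios.

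In this paper, we ask what the BS of [4] should do with its observations. Suppose that it transmits to the oldest user and sees the packet jammed. The best known attack continues for $B=\alpha T$ slots, so it seems clear that the BS should move on to the other users. We show that it should not, and we determine how long it should stay.

The reason is that the adversary can *bluff*, that is, stay silent for a slot. If the BS moves on in that very slot, the adversary lengthens its attack by one slot at no cost, and gains about $B$ in total age. If the BS calls the bluff, the adversary loses nothing, because the next user is by then just as old as the first one was. The BS must therefore hide the moment at which it moves on. Spreading this moment over $\tau$ slots limits the gain from a bluff to about $B/\tau$, and costs the other users about $\tau^2$. The two effects balance at $\tau\asymp B^{1/3}$.

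We make this precise for fixed $N$. First, we solve exactly the game in which the BS senses the current attack (Theorem 1). Next, we find the value of the game without sensing, including the sharp constant in the difference between the two values (Theorem 2). This difference vanishes as $T$ grows, but it dictates the behavior of the BS: the number of retransmissions has a unique limit law over all equilibria (Theorem 3). Finally, we allow several transmissions and several blocked users per slot (Theorem 4).

A player who must hide the time of an irreversible move also appears in Gillette's Big Match, solved by Blackwell and Ferguson [9]. Randomizing so that the opponent is indifferent about when to cheat is the standard method for inspection games, going back to Dresher; see [10]. We use both ideas. The additional features here are a waiting cost that grows with time and an adversary that has $N-1$ free bluffs, each of which changes that cost.

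## II. System Model and Problem Formulation

### A. The Game

We use the model without diversity of [4]. There are $N\ge2$ users. In each slot $t=1,\dots,T$, the BS schedules one user, and the adversary simultaneously blocks at most one user. The adversary may block at most $B\ge1$ times in total. We assume $T\ge B+2N$, which holds for $B=\alpha T$ with fixed $\alpha<1$ and large $T$.

A user that is scheduled and not blocked is *updated*. The ages start at $a_i(1)=1$. We have $a_i(t+1)=1$ if user $i$ is updated in slot $t$, and $a_i(t+1)=a_i(t)+1$ otherwise.

Both players know $N$, $T$, $B$ and all actions taken in earlier slots. A policy $\pi$ of the BS and a strategy $\psi$ of the adversary map this history to distributions over actions. Define
$$\Delta^{\pi,\psi}=\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N\mathbb E[a_i(t)],\qquad \Delta^*=\min_\pi\max_\psi\Delta^{\pi,\psi}.\tag{1}$$
A finite zero-sum game with perfect recall has a saddle point in such strategies [11]. Thus Nash equilibria exist, and all of them have age $\Delta^*$.

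We write $\Delta^s$ for the value when the BS *senses* the adversary's current action before scheduling. We write $\Delta_0$ for the optimal age without an adversary. Constants in $O(\cdot)$ depend only on $N$, unless stated otherwise.

### B. Excess Age

Let $a_{(1)}\le\dots\le a_{(N)}$ be the sorted ages. The user of rank $N$ is the *oldest*. At most one user is updated per slot, so $a_{(r)}(t)\ge\min(r,t)$. Round robin attains equality when there is no adversary. Hence
$$\Delta_0=\frac1{NT}\sum_{t,r}\min(r,t)=\frac{N+1}2-\frac{N^2-1}{6T}.$$

It is easier to start from the *regular state*, in which the ages are $1,\dots,N$. For play that starts there, define the *excess* $X=\sum_t\sum_r(a_{(r)}(t)-r)$. The following lemma transfers bounds on $X$ to (1), with or without sensing.

**Lemma 1.** *(i) If the BS can guarantee $\mathbb E[X]\le U$ over $T$ slots from the regular state, then it can guarantee $NT(\Delta^{\pi,\psi}-\Delta_0)\le U$.*

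*(ii) Let $t_0\ge N$. Replace the ages in slot $t_0$ by $1,\dots,N$, keeping their order, and let $X$ be the resulting excess in slots $t_0,\dots,T$ under the same actions. Then $NT(\Delta^{\pi,\psi}-\Delta_0)\ge\mathbb E[X]$.*

**Proof:** For (i), the BS uses virtual ages with $\tilde a_i(1)=i$. The difference $\tilde a_i-a_i$ equals $i-1$ until user $i$ is first updated, and is zero afterwards. At least $N-t+1$ users have not been updated before slot $t$. Therefore
$$\sum_i(\tilde a_i(t)-a_i(t))\ge\sum_{i\le N-t+1}(i-1)=\sum_r\big(r-\min(r,t)\big).$$
Summing over $t$ gives (i). For (ii), the replacement does not increase any present or future age, and each slot before $t_0$ contributes at least as much to (1) as to $\Delta_0$. ∎

From the regular state, the ages remain distinct. Thus the numbers $e_r=a_{(r)}-r$ satisfy $0\le e_1\le\dots\le e_N$. Let $b$ be the remaining budget, and put
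$$H=e_N,\qquad g=H-e_{N-1},\qquad n=\#\{r<N:e_r=H\},$$
$$Y=\sum_{r<N}e_r,\qquad Z=\sum_{r<N}(N-r)e_r,\qquad K=\frac{N(N-1)}2.$$
A slot contributes $H+Y$ to $X$. Primes on state variables denote values in the next slot.

A failed transmission adds $1$ to every $e_r$, so that $Z'=Z+K$. An update of the user of rank $\rho$ gives
$$e'=(0,e_1,\dots,e_{\rho-1},e_{\rho+1}+1,\dots,e_N+1).\tag{2}$$
In particular, $Z'=Z-Y$ if either of the two oldest users is updated.

If the adversary spends its remaining budget consecutively on the oldest user, then $H$ sums over $b+1$ slots to
$$M(H,b)=(b+1)H+\frac{b(b+1)}2.$$
We call $H+M(H',b')-M(H,b)$ the *drift* of a slot. By (2), the drift equals
$$\begin{cases}0,&\text{a user is blocked, the oldest is not updated},\\ -b(g+1),&\text{a user is blocked, the oldest is updated},\\ H+b+1,&\text{nobody is blocked, the oldest is not updated},\\ e_{N-1}-bg,&\text{nobody is blocked, the oldest is updated}.\end{cases}\tag{3}$$
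The last line shows that a bluff carries no risk when $g=0$.

## III. Analysis of Age With Sensing

We first show that a BS that senses the channel should leave a blocked user immediately.

**Theorem 1.** *With sensing, it is optimal to serve the oldest unblocked user, and*
$$\Delta^s=\Delta_0+\frac{B(B+1)}{2NT}.$$

**Proof:** The adversary can wait until slot $N$ and then block an oldest user $B$ times. This gives $X\ge M(0,B)=B(B+1)/2$ in Lemma 1(ii).

Conversely, start the stated policy from the regular state. It updates one of the two oldest users in every slot, so $Y$ stays zero by (2). The quantity $H$ grows by one when the oldest user is blocked, and returns to zero otherwise. Runs of blocking of lengths $l_1,l_2,\dots$ therefore give $X\le\sum_il_i(l_i+1)/2\le B(B+1)/2$. Lemma 1(i) completes the proof. ∎

## IV. Analysis of Age Without Sensing

The next lemma shows that once $g\ge1$, or equivalently $n=0$, the BS can hold the adversary close to $M$. It does so by testing the blocked user at random.

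**Lemma 2.** *There is a policy $\pi^\circ$ such that, from any state, over any horizon and against any adversary, the expected remaining excess is at most*
$$M(H,b)+\frac{nb}{4N}+O\big(Y+\ln(b+2)\big).$$

**Proof:** Set
$$q=\frac1{10N},\quad C=2+\frac{2N}q,\quad Y_0=CK,\quad G=24Y_0,\quad D=\frac{G^2}4,$$
and let $\mu=\min(b,g)$. Call a state *probing* if $Y\le Y_0$ and $\mu\ge G$. The policy schedules the oldest user with probability $p$, and the second oldest otherwise, where
$$p=\begin{cases}1,&b=0\text{ or }H=0,\\ G/(2\mu),&\text{the state is probing},\\ 1-q,&\text{otherwise}.\end{cases}$$

Define
$$P(H,b)=M(H,b)+D\sum_{s=1}^b\Big(\frac1s+\frac1{G+H+s}\Big),\qquad F=P+CZ+\frac{nb}{4N}.$$
Both functions are nonnegative and increase with $b$. For $b\ge1$, let $\lambda=\frac1b+\frac1{G+H+1}$. Then
$$H+P(H+1,b-1)=P(H,b)-D\lambda.\tag{4}$$
Since $D/G^2=1/4$, we also have, for $b,d\ge0$,
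$$(1+3b/4)\,d\le P(H+d,b)-P(H,b)\le(b+1)\,d.\tag{5}$$

Let $R=H+Y+F'-F$. It suffices to show that $\mathbb E[R]\le0$ in every state and for every action of the adversary. The expected remaining excess is then at most $F$, and the claim follows from $Z\le NY$.

If the oldest user is updated, then $H'=H-g$. If $g\ge1$, the last term of $F$ grows by at most $bg/4$. If $g=0$, then $n'\le n$, and $n'=n-1$ when $H\ge1$. If the second oldest user is updated, then $n'=0$. Combining these facts with (4), (5) and $H\le g+Y$ gives
$$R\le-(C-2)Y-\frac{bg}2-\frac b{4N}\mathbf 1\{g=0<H\}\quad\text{(oldest updated)},\tag{6}$$
$$R\le b+g+1\quad\text{(second oldest updated, no block)},\tag{7}$$
$$R\le-(C-2)Y-D\lambda\quad\text{(second oldest updated, a block)},\tag{8}$$
$$R\le Y+Y_0-D\lambda\quad\text{(failed transmission)}.\tag{9}$$

Suppose first that nobody is blocked. If $p=1$, then (6) suffices. In a probing state, $pbg/2=G\max(b,g)/4\ge b+g+1$. If $p=1-q$ and $g\ge1$, then $q(b+g+1)\le3qbg\le(1-q)bg/2$. If $p=1-q$ and $g=0$, then $q(b+1)\le2qb\le(1-q)b/(4N)$. In each case, (6) and (7) give $\mathbb E[R]\le0$.

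Suppose next that a user is blocked. There are three cases.

1. *$Y>Y_0$.* Here $p=1-q$, so some user is updated with probability at least $q$. Hence $\mathbb E[R]\le2Y-q(C-2)Y\le0$.

2. *$Y\le Y_0$ and $\mu<G$.* Either $b<G$ or $G+H+1\le3G$. Hence $D\lambda\ge G/12=2Y_0$, and every outcome has $R\le0$.

3. *The state is probing.* Here $G+H+1\le3g$, so $D\lambda\ge D/(3\mu)=4pY_0$. If the oldest user is blocked, then (8) and (9) give $\mathbb E[R]\le2pY_0-D\lambda\le0$. If another user is blocked, then $\mathbb E[R]\le2Y_0-pbg/2\le2Y_0-G^2/4\le0$. ∎

The main cost of not sensing therefore arises while $g=0$. It is governed by a Riccati equation, whose properties we collect next. The Airy function satisfies $\mathrm{Ai}''(s)=s\,\mathrm{Ai}(s)$, with $\mathrm{Ai}>0$ and $\mathrm{Ai}'<0$ on $[0,\infty)$ [12]. Thus $A=-\mathrm{Ai}'/\mathrm{Ai}$ is a positive solution of $A'=A^2-s$, and
$$A(0)=3^{1/3}\,\Gamma(2/3)/\Gamma(1/3)=0.7290\ldots$$

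**Lemma 3.** *Let $f,w:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $f(s)\ge s$. The equation*
$$u'=u(u-w)-f\tag{10}$$
*has exactly one nonnegative solution $u=\mathcal U[f,w]$ on $[0,\infty)$. It is nondecreasing, and $u\ge w$. If $(\tilde f,\tilde w)$ is another such pair, with $f\le\tilde f+\delta$ and $w\le\tilde w+\delta$ for some $\delta\ge0$, then $\mathcal U[f,w]\le\mathcal U[\tilde f,\tilde w]+3\delta$.*

**Proof:** The larger root of the right side of (10) is $\xi=(w+\sqrt{w^2+4f})/2$. It is nondecreasing, and $\xi\ge w$. Suppose that a nonnegative solution has $u(s_0)<\xi(s_0)$ for some $s_0>0$. For $s\ge s_0$ and $0\le u\le u(s_0)$, monotonicity of $f,w$ and convexity in $u$ bound the right side of (10) by $\max\{-f(s_0),u'(s_0)\}<0$. The solution then becomes negative, which is a contradiction. Hence $u\ge\xi\ge w$ and $u'\ge0$.

For existence, solve (10) backwards from $u_l(l)=0$. The solution stays in $[0,\xi(l)]$, so it exists on $[0,l]$. It increases with $l$, because solutions do not cross. If $s+1\le l$, then $u_l(s)\le\xi(s+1)+1$, since otherwise $u_l'\ge(u_l-\xi(s+1))^2$ forces a blow-up before $s+1$. By bounded convergence in the integral form of (10), $\lim_{l\to\infty}u_l$ is a nonnegative solution.

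Now let $u,\tilde u$ be any nonnegative solutions for the two pairs, and put $\hat u=\tilde u+3\delta$. Assume that $\delta=0$ or $\tilde u\ge1/2$. Then $\hat u\ge w$, and
$$\hat u(\hat u-w)-f\ge\tilde u(\tilde u-\tilde w+2\delta)-\tilde f-\delta\ge\hat u'.$$
Wherever $d=u-\hat u$ is positive, it follows that $d'\ge d(u+\hat u-w)\ge d^2$, which forces a blow-up. Hence $u\le\hat u$. The case $\delta=0$ proves uniqueness and monotonicity in $(f,w)$. It also gives $\tilde u\ge\mathcal U[s,0]=A\ge A(0)>1/2$, so the assumption always holds. ∎

Let $m=N-1$. We define functions $v_0,\dots,v_m$ on $[0,\infty)^2$ by $v_0=0$ and
$$v_j(x,z)=\mathcal U[f,w](0),\quad\text{where } f(s)=jx+z+ms,\quad w(s)=v_{j-1}\big(x+s,\,z+(m-j)s\big).\tag{11}$$
In the game, $j$ will be the number of free bluffs left, $x$ the rescaled excess of the oldest user, and $z$ the rescaled excess of the users that earlier bluffs have released. Put
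$$h_j=v_j-v_{j-1},\qquad\kappa_N=v_m(0,0).$$

**Lemma 4.** *The functions $v_j$ are well defined, Lipschitz, and nondecreasing in both arguments. For $j\ge1$ and $y=jx+z$, we have $0\le h_j\le v_j=O(1+\sqrt y)$ and*
$$\frac{d}{ds}\,v_j\big(x+s,\,z+(m-j)s\big)\Big|_{s=0}=v_jh_j-y.\tag{12}$$
*Moreover, $\kappa_2=A(0)$, and $A(0)(N-1)\le\kappa_N\le1.89(N-1)$.*

**Proof:** The first sentence and the bound $h_j\ge0$ follow from Lemma 3 by induction on $j$. Uniqueness shows that $v_j(x+s,z+(m-j)s)=\mathcal U[f,w](s)$, which gives (12). We next prove by induction that, for every $\theta>0$,
$$jA(x)\le v_j(x,z)\le j\theta+y/\theta+m/\theta^2.\tag{13}$$
The function $jA(x+s)$ solves (10) with the data $j(x+s)\le f$ and $(j-1)A(x+s)\le w$. The function $\bar u=j\theta+f/\theta+m/\theta^2$ solves (10) with the data $f+j\theta^2\ge f$ and $\bar u-\theta\ge w$. Lemma 3 now gives (13). The choices $\theta=1+\sqrt y$ and $\theta=2^{1/3}$ give the two stated upper bounds. For $N=2$, definition (11) gives $v_1(x,z)=A(x+z)$. ∎

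We now define the part of the game that these functions describe. Let $\eta=B^{-1/3}$ and $L=\lfloor B^{2/3}\rfloor$. A *standoff state* is a state together with a counter $j$, such that
$$1\le j\le n,\qquad H+b=B,\qquad H<L.$$
Its coordinates are $x=\eta H$, $y=\eta Y$ and $z=y-jx\ge0$. Note that $g=0$ and $H\le Y\le mH$. The regular state with $b=B$ and $j=m$ is a standoff state.

A *bluff* is a slot in which nobody is blocked. It is *called* if the BS schedules the oldest user, and *successful* otherwise. Two events continue a standoff:

- A failed transmission keeps $j$, and moves $(x,z)$ to $(x+\eta,\,z+(m-j)\eta)$.
- A called bluff lowers $j$ by one. By (2), it keeps $H$ and lowers $Y$ by $H$, so it keeps $(x,z)$.

The standoff ends after any other event, and also when $j$ reaches $0$ or $H$ reaches $L$. Let $W$ be the sum of $Y$ over its slots. Its *score* is
$$S=W+B\cdot\mathbf 1\{\text{it ends with a successful bluff}\}.$$
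The next lemma finds the value of this score.

**Lemma 5.** *Fix $\bar x$, let $B$ be large, and play a standoff to its end from a state with $x\le\bar x$. The following hold, with constants depending on $N$ and $\bar x$.*

*(a) Let the BS schedule the second oldest user with probability $\varepsilon^*=\eta h_j(x,z)$, evaluated in the current state, and the oldest user otherwise. Then $\mathbb E[S]\le\eta^{-2}v_j(x,z)+O(1/\eta)$ against every adversary.*

*(b) Against every policy, some adversary that only bluffs or blocks the oldest user obtains $\mathbb E[S]\ge\eta^{-2}v_j(x,z)-O(1/\eta)$.*

**Proof:** Throughout the standoff, $y\le m/\eta$, so $v_j=O(\eta^{-1/2})$. In particular, $\varepsilon^*\le1/2$ for large $B$.

Let $\bar H$ be the largest value of $H$ in the slots of the standoff. The quantity $H$ passes through all integers from its initial value to $\bar H$, and $Y\ge H$. Thus $\bar H^2\le\bar x^2/\eta^2+2W$. Since $\bar H\le1/\eta+\eta\bar H^2$, we obtain
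$$\bar H=O(1/\eta+\eta W),\qquad\text{and}\quad B=O(\eta W)\ \text{ if }H\text{ reaches }L.\tag{14}$$

Let $V=\eta^{-2}v_j(x,z)$ at the start and after each failed transmission or called bluff. Let $V=0$ after any other event. Suppose that, given the history, the BS schedules a user other than the oldest with probability $\varepsilon$. Write $v_j^+=v_j(x+\eta,z+(m-j)\eta)$. The expected increment of the accumulated score plus $V$ is
$$I(\varepsilon)=Y+\eta^{-2}\big[(1-\varepsilon)v_j^+-v_j\big]$$
if the oldest user is blocked, and
$$J(\varepsilon)=Y+\varepsilon B+\eta^{-2}\big[(1-\varepsilon)v_{j-1}-v_j\big]$$
if the adversary bluffs.

By Lemma 4, the right side of (12) changes by $O(\eta(1+y))$ over one step. Hence $v_j^+-v_j=\eta(v_jh_j-y)+O(\eta^2(1+y))$. The Lipschitz property also gives $v_j^+-v_j=O(\eta)$. Substituting these,
$$I(\varepsilon^*)=O(1+\eta Y),\qquad J(\varepsilon^*)=Y-h_jv_{j-1}/\eta=O(1/\eta+Y).\tag{15}$$
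A standoff has at most $\bar H+N$ slots, of which at most $m$ are bluffs. By (14), the absolute values of the terms (15) incurred along any play sum to $O(1/\eta+\eta W)$.

For (a), it remains to consider a block of a user other than the oldest. The transmission then fails with probability at most $\varepsilon^*\le1-\varepsilon^*$, so the expected increment is at most $I(\varepsilon^*)$. Since the final value of $V$ is nonnegative and $W\le S$,
$$\mathbb E[S]\le\eta^{-2}v_j(x,z)+O\big(1/\eta+\eta\,\mathbb E[S]\big).$$
The initial value $v_j(x,z)$ is bounded, so rearranging proves (a).

For (b), the adversary blocks the oldest user if $\varepsilon<\varepsilon^*$, and bluffs otherwise. The function $I$ is nonincreasing. The function $J$ is nondecreasing, because $\eta^{-2}v_{j-1}=O(B^{5/6})$. Each expected increment is therefore at least the corresponding term in (15). The final value of $V$ is zero unless $H$ reaches $L$, in which case it is at most $B=O(\eta W)$. Hence
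$$\mathbb E[S]\ge\eta^{-2}v_j(x,z)-O\big(1/\eta+\eta\,\mathbb E[S]\big),$$
and rearranging proves (b). ∎

We can now find the value of the game.

**Theorem 2.** *For fixed $N\ge2$, uniformly in $T\ge B+2N$,*
$$\Delta^*=\Delta^s+\frac{\kappa_NB^{2/3}+O(B^{1/3})}{NT}.$$

**Proof:** For bounded $B$, the claim follows from $\Delta^*\ge\Delta^s$ and Lemmas 1 and 2. We therefore assume that $B$ is large.

*Lower bound.* The adversary is silent before a slot $t_0$ with $N\le t_0\le T-B-N+1$, and then uses the ages of Lemma 1(ii). It plays a standoff with $j=m$, in which it only bluffs or blocks the oldest user. Afterwards, it blocks the oldest user until its budget is spent. These slots, together with the one that follows them, number at most $B+N$ and so fit in the horizon.

By (3), a block has drift $0$, a called bluff has drift $H\ge0$, and a successful bluff has drift $B+1$. Summing the drifts gives
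$$X\ge B(B+1)/2+S.\tag{16}$$
Lemma 5(b), Lemma 1(ii) and Theorem 1 now give the lower bound.

*Upper bound.* We start from the regular state. The excess of each slot is nonnegative, so we may let play continue beyond $T$. The BS schedules the oldest user until a block has occurred, and no excess arises up to and including that slot.

If this first block misses the oldest user, its drift is $-B$. The BS then uses $\pi^\circ$, and Lemma 2 gives $\mathbb E[X]\le B(B+1)/2+O(\ln B)$.

Otherwise, the new state is $e=(1,\dots,1)$ with $b=B-1$. This is a standoff state with $j=m$ and $(x,z)=(\eta,0)$. The BS plays as in Lemma 5(a), so $\mathbb E[S]\le\kappa_N\eta^{-2}+O(1/\eta)$. It uses $\pi^\circ$ after the standoff. Since $H\ge1$, we have $n=j$ throughout the standoff.

We add the bound of Lemma 2 to the excess accumulated during the standoff, and apply (3). The called bluffs have total drift at most $m\bar H$. The error term of Lemma 2 is $O(\bar H+\ln B)$. The term $nb/(4N)$ of Lemma 2 depends on how the standoff ends:

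- If the second oldest user is updated, or $j$ reaches $0$, then $n=0$.
- If the oldest user is updated while another is blocked, the drift $-b$ pays for this term.
- If $H$ reaches $L$, the term is $O(\eta W)$ by (14).

Using (14) once more,
$$\mathbb E[X]\le\frac{B(B+1)}2+\mathbb E[S]+O\big(1/\eta+\eta\,\mathbb E[W]\big)\le\frac{B(B+1)}2+\kappa_NB^{2/3}+O(B^{1/3}).$$
Lemma 1(i) completes the proof. ∎

Setting $B=\alpha T$ in Theorems 1 and 2 gives the expansion in the abstract.

### A. Retransmissions at a Nash Equilibrium

The policy above retransmits for a long time, but other optimal policies might behave differently. The next theorem shows that they do not. We test a policy against the consecutive attack of [4], aimed at an oldest user.

Choose any $t_0$ with $N\le t_0\le T-B-N+1$. The adversary is silent before $t_0$. It then picks a user that is oldest in slot $t_0$, breaking ties by index, and blocks it for $B$ slots. Let $\tau\le B$ be the number of these slots that pass before the BS first schedules a different user. Nobody is updated during these $\tau$ slots.

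**Theorem 3.** *Fix $N\ge2$, and let $B\to\infty$ with $T\ge B+2N$. Consider any policies $\pi$ with $\max_\psi\Delta^{\pi,\psi}\le\Delta^*+o(B^{2/3}/T)$, for example Nash equilibrium policies. Under the above attack, for every $x\ge0$,*
$$\mathbb P\big(\tau\ge xB^{1/3}\big)\longrightarrow\exp\Big(-\int_0^xh_m(s,0)\,ds\Big).$$
*The limit is the tail of a probability distribution on $(0,\infty)$. For $N=2$, it equals $\mathrm{Ai}(x)/\mathrm{Ai}(0)$.*

**Proof:** Write $v(x)=v_m(x,0)$, $w(x)=v_{m-1}(x,0)$ and $h=v-w$. By (12), $v'=vh-mx$. Let $Q_i=\mathbb P(\tau\ge i)$.

Fix $\bar x$ and an integer $0\le i\le\bar x/\eta$. Consider two adversaries that follow the attack for its first $i$ slots. If the standoff is still running, the first continues as in Lemma 5(b). The second bluffs once and then continues as in Lemma 5(b). After the standoff, both spend their remaining budget on the oldest user. By (16), Theorem 2 and the assumption on $\pi$, both obtain $\eta^2\mathbb E[S]\le\kappa_N+o(1)$.

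For $l<i$, the standoff slot with $H=l$ is reached with probability $Q_l$ and has $Y=ml$. The BS does not see the current action, so the second adversary's first bluff takes place and succeeds with probability $Q_i-Q_{i+1}$. Lemma 5(b) therefore gives, uniformly in $i$,
$$\eta^2\sum_{l<i}ml\,Q_l+Q_i\,v(\eta i)\le\kappa_N+o(1),\tag{17}$$
$$\eta^2\sum_{l<i}ml\,Q_l+\frac{Q_i-Q_{i+1}}\eta+Q_{i+1}\,w(\eta i)\le\kappa_N+o(1).\tag{18}$$

By (18), the linear interpolations of the points $(\eta i,Q_i)$ are uniformly Lipschitz on bounded intervals. Hence every subsequence has a further subsequence that converges locally uniformly. Let $Q$ be such a limit, and put $\Theta(x)=\kappa_N-\int_0^xms\,Q(s)\,ds$. We pass to the limit in (17), and in (18) after summing over an arbitrary interval. This gives
$$Qv\le\Theta,\qquad -Q'+Qw\le\Theta\quad\text{almost everywhere}.$$

The function $d=\Theta-Qv$ is nonnegative and locally Lipschitz, and $d(0)=0$. Almost everywhere,
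$$d'=v(-Q'-Qh)\le v(\Theta-Qw-Qh)=vd.$$
Grönwall's inequality gives $d\equiv0$. Since $v>0$, it follows that $Q'=-hQ$. Together with $Q(0)=1$, this identifies the limit.

Finally, $\Theta\ge0$ implies $\int_0^\infty sQ(s)\,ds<\infty$, so $Q(x)\to0$ as $x\to\infty$. For $N=2$, we have $h=A=-\mathrm{Ai}'/\mathrm{Ai}$. ∎

A fixed retry limit causes a loss that does not vanish with $T$. Suppose that a policy always changes user after at most $\ell<B$ consecutive failures. Then $\tau\le\ell$, so $\mathbb P(\tau=i)\ge1/(\ell+1)$ for some $i$. Let the adversary bluff once, after $i$ consecutive failures. By (3), and with $B=\alpha T$, the age is then at least
$$\Delta^s+\frac{\alpha}{N(\ell+1)}.$$

## V. General Setting

As in the last part of [4], we now let the BS schedule $k<N$ users per slot, and let the adversary block up to $k_a\ge1$ users per slot. Each blocked user costs one unit of budget in each slot in which it is blocked.

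Put $c_r=\lceil r/k\rceil$. The regular state now has ages $c_1,\dots,c_N$, and $\Delta_0=\frac1{NT}\sum_{t,r}\min(c_r,t)$. Lemma 1 holds with $c_r$ in place of $r$. Its proof is unchanged, apart from using
$$\sum_{i\le N-k(t-1)}(c_i-1)=\sum_r\big(c_r-\min(c_r,t)\big).$$

Let $e_r=a_{(r)}-c_r\ge0$, define $H$, $Y$ and $Z$ as before, and put $g=H-e_{N-k}$. At most $k$ users share an age, so $g\ge0$. We always have $e_r\le H+N$, $H'\le H+1$ and $Z'\le Z+K$.

If the user of rank $\rho$ is updated, then $e'_r\le e_{r-1}+1$ for $r\le\rho$, where $e_0=0$. Hence
$$Z'\le Z+K-Y^{(\rho)},\qquad\text{where } Y^{(\rho)}=\sum_{r\le\min(\rho,N-1)}e_r.\tag{19}$$
Let TOP be the set of ranks $N-k+1,\dots,N$, and let NEXT be the set of ranks $N-k,\dots,N-1$. If all users of either set are updated, then $e'_r=0$ for $r\le k$ and $e'_r=e_{r-k}$ for $k<r<N$, so $Z'\le Z-Y$. For TOP, we also have $H'=H-g$.

We first extend Lemma 2.

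**Lemma 6.** *For $k=1$, the bound of Lemma 2 can be guaranteed for every $k_a$. For $2\le k<N$, it can be guaranteed for every $k_a$ without the term $nb/(4N)$.*

**Proof:** We keep the notation of Lemma 2, and drop the last term of $F$ when $k\ge2$. For $k=1$, that term grows by at most $b/4$ in a slot. It does not grow unless the oldest user is updated, in which case (6) applies.

Call a state *loaded* if $b\ge1$ and $Y>Y_0+b/2$. In a loaded state, the BS schedules TOP with probability $1-q$, and a uniformly random set of $k$ users otherwise. In the other states, it uses $\pi^\circ$ if $k=1$. If $k\ge2$, it schedules TOP, except that in a probing state it schedules NEXT with probability $1-p$, where $p=G/(2\mu)$. We verify that $\mathbb E[R]\le0$ when $\ell$ users are blocked.

*Case 1: $\ell\ge2$.* We have $P(H+1,b-\ell)\le P(H+1,b-1)-(\ell-1)H-b$. Also, $b/4+D/b\ge\sqrt D=12Y_0$. Thus (4) gives
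$$R\le Y-(\ell-1)H-b/2-12Y_0+C(Z'-Z).$$
This is negative if the state is not loaded. If it is loaded, we use $Y-(\ell-1)H\le Y^{(N-\ell)}+N^2$. When $\ell<N$, some user of rank at least $N-\ell$ is unblocked, and it is scheduled with probability at least $q/N$. When $\ell=N$, we have $Y^{(N-\ell)}=0$. By (19),
$$\mathbb E[R]\le(1-Cq/N)\,Y^{(N-\ell)}+N^2-11Y_0\le0.$$

*Case 2: $\ell\le1$ and the state is loaded.* For $\ell=1$, every outcome has $R\le2Y$. With probability at least $q/N$, one of the two oldest users is updated, and then $R\le2Y-CY$. Since $Cq/N\ge2$, we get $\mathbb E[R]\le0$.

For $\ell=0$, scheduling TOP gives $R\le-(C-2)Y-bg/2$. Every outcome has $R\le H+Y+b+1+Y_0\le g+4Y$. Averaging with weights $1-q$ and $q$ gives $\mathbb E[R]\le0$.

*Case 3: $\ell\le1$ and the state is not loaded.* For $k=1$, this was checked in Lemma 2, so let $k\ge2$. If $\ell=0$, then TOP gives $R\le-bg/2$ and NEXT gives (7), so the earlier calculation applies.

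Let $\ell=1$. If the state is not probing, then TOP updates one of the two oldest users, so $R\le Y+Y_0-CY-D\lambda$. This is nonpositive when $Y>Y_0$. When $Y\le Y_0$, we have $\mu<G$, and $D\lambda\ge2Y_0$ as before.

If the state is probing and the oldest user is blocked, then (8) holds for NEXT and (9) holds for TOP. Hence $\mathbb E[R]\le2pY_0-D\lambda\le0$. If another user is blocked, every outcome has $R\le2Y_0$. In addition, TOP gives $H'\le Y_0+1\le g/2$, so $H+1-H'\ge g/2$. By (5),
$$\mathbb E[R]\le2Y_0-3pbg/8\le2Y_0-3G^2/16\le0.\qquad∎$$

The last theorem shows that the $B^{2/3}$ term is specific to a BS that makes one transmission per slot.

**Theorem 4.** *Fix $N$, $k$ and $k_a$, and let $B\to\infty$ with $T\ge B+2N$. Put $\Lambda=NT(\Delta^*-\Delta_0)-B(B+1)/2$.*

*(a) If $k=1$, then $\Lambda=\kappa_NB^{2/3}+O(B^{1/3})$, and Theorem 3 continues to hold.*

*(b) If $2\le k<N$ and $c=\lceil N/k\rceil$, then $c(c-1)\ln B-O(1)\le\Lambda\le O(\ln B)$.*

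**Proof:** For (a), the adversaries used in Theorems 2 and 3 are still available, so only the upper bound needs attention. We replace $\pi^\circ$ by the policy of Lemma 6. We also switch to that policy, ending any standoff, after a slot with two or more blocks. In Lemma 5(a), such a slot sets $V$ to zero, so its increment is at most $I(\varepsilon^*)$. Its drift is at most $-b$, which pays for the term $nb/(4N)$. The rest of the proof is unchanged.

For (b), the upper bound is Lemma 6 applied in the regular state. For the lower bound, we use Lemma 1(ii) with $t_0=N$, and first find the cost of a failed transmission.

Let $\nu_d$ be the number of users of age at most $d$. Let $\phi_d$ be the number of failed transmissions in the preceding $d$ slots. Then $\nu_d\le kd-\phi_d$, and
$$\sum_{r<N}a_{(r)}=\sum_{d\ge0}(N-1-\nu_d)_+.$$
Since $k(c-1)\le N-1$, it follows that $Y\ge\sum_{d=1}^{c-1}\phi_d$. Each failure in the first $B$ slots of the attack thus adds at least $c(c-1)/2$ to the sum of $Y$ over time.

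The adversary blocks a fixed oldest user, so that $H+b=B$. Let $p$ be the conditional probability that the BS schedules this user, and put
$$\theta_H=\Big(1-\frac1{\ln B}\Big)\frac{B+1}{(H+1)(b+1)},\qquad 0\le H<B.$$
In the first slot with $p<\theta_H$, if there is one, the adversary bluffs instead. It then spends its remaining budget consecutively on an oldest user.

The bluff has drift $B+1$ if the user is not scheduled, and drift at least $-bH$ otherwise. Its expected drift is therefore at least
$$B+1-p(H+1)(b+1)\ge\frac{B+1}{\ln B}.$$
Every block has drift zero. Let $\beta$ be the probability that a bluff occurs. Each slot before the bluff contains a failure with conditional probability at least $\theta_H$. The expected number of these failures is thus at least $(1-\beta)\sum_H\theta_H$, and partial fractions give $\sum_H\theta_H\ge2\ln B-O(1)$. Consequently,
$$\mathbb E[X]-\frac{B(B+1)}2\ge\beta\,\frac{B+1}{\ln B}+(1-\beta)\big(c(c-1)\ln B-O(1)\big).$$
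This gives the claimed bound for every value of $\beta$. ∎

## VI. Conclusion

We studied the freshness game with unrestricted strategies, for a fixed number of users, a known budget, and full observation of past actions. When the BS makes one transmission per slot, not sensing the channel costs $\kappa_NB^{2/3}+O(B^{1/3})$ in total age. Every equilibrium policy answers a consecutive attack on the oldest user with order $B^{1/3}$ failed retransmissions, whose rescaled number has a unique limit law. With $2\le k<N$ transmissions per slot, the corresponding term in the value is logarithmic in $B$. We have a closed form for $\kappa_N$ only when $N=2$, and we have not determined the constant of the logarithmic term.
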